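\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{mathtools}
\usepackage{amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{TV}}
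\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Threshold for the Gradient Penalty in\\ Variationally Stable Doob's Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variationally stable Doob's matching learns the guidance of a diffusion model by regression with a gradient penalty of weight $\lambda$. A large weight makes the learned gradient stable, but it also changes the distribution that is sampled. In this work, we determine how large the weight can be. For data in the $d$-dimensional cube and tilts of bounded condition number, the worst-case total variation bias of the sampler has the exact order $\min\{1,\lambda d/\sigma_{T_0}^2\}$, where $\sigma_{T_0}^2$ is the noise variance at the early-stopping time $T_0$. If the weight is $\alpha$ times the current noise variance, the exact order is $\min\{1,\alpha(d+\log\log T_0^{-1})\}$. Both statements hold once the dimension factor exceeds an absolute constant. Beyond the threshold the penalty can remove the guidance altogether: the sampler returns the unguided reference distribution, although the values of Doob's $h$-function are asymptotically correct. Our upper bound holds in KL divergence for every compactly supported reference, adapts to the intrinsic dimension, and is polylogarithmic in the condition number of the tilt.
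\end{abstract}

\section{Introduction}

A pre-trained diffusion model \citep{Song2021} with reference distribution $p_0$ can be steered to a tilted distribution $q_0\propto wp_0$ by adding a drift, called guidance, to its sampling dynamics \citep{Dhariwal2021}. The exact guidance is $\nabla\log h$, where Doob's $h$-function is the conditional mean of the weight $w$ given a noisy sample. This function can be learned by regression. However, accurate values do not imply an accurate gradient, and \citet{Sahu2026} construct accurate classifiers whose guidance is badly wrong.

\citet{Chang2026} address this difficulty by adding the penalty $\lambda\|\nabla h\|_{L^2}^2$ to the least-squares risk, following \citet{Drucker1992} and \citet{Ding2025}. They call the method variationally stable Doob's matching. \citet{Xie2026} use a penalty of the same kind with the logistic loss. In both methods an excess risk $\delta$ gives a squared gradient error of order $\delta/\lambda$, so stability calls for a large $\lambda$. In both, the penalty also moves the population minimizer. This regularization gap is bounded by $O(\lambda)$, with constants that are polynomial in the condition number of the tilt. \citet{Suchkov2026} avoids the gap with a different penalty, which requires the reference score and an inner maximization.

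These works do not determine what the gap does to the samples. An error in the drift need not produce an error in the terminal law, and a penalty that is a small fraction of the noise variance hardly changes the values of $h$ in any dimension (Proposition~\ref{prop:identity}). One might therefore expect such a penalty to be harmless. We ask:
\begin{quote}
\emph{With unlimited data and capacity, how strong can the gradient penalty be before the sampler misses its target, and what is sampled beyond that point?}
\end{quote}

\subsection{Contributions}
\begin{enumerate}[label=(\roman*)]
\item We prove an exact identity for the regularization gap of $\nabla\log h$ (Proposition~\ref{prop:identity}). It leads to a KL bound for the sampler that is quadratic in the penalty, depends on the intrinsic dimension only, and is polylogarithmic in the condition number (Theorem~\ref{thm:upper}). For log-concave references we obtain a dimension-free bound (Proposition~\ref{prop:logconcave}).
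\item We show that a penalty much larger than $\sigma^2/d$ can make the sampler collapse to the unguided reference. The same happens in dimension one for a penalty much larger than $\sigma^2/\log\log T_0^{-1}$ (Theorem~\ref{thm:collapse}).
\item We determine the worst-case bias of the generated distribution up to absolute constants, for every size of the penalty, both for a constant penalty and for one proportional to the noise variance (Theorem~\ref{thm:sharp}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} defines the regularized sampler. Section~\ref{sec:gap} studies the gap at one noise level. Section~\ref{sec:bias} contains the upper and lower bounds for the sampler, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{\mathrm{op}}$ for the operator norm, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The density of $\mathcal N(0,t\mathbf I)$ is $\varphi_t$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

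\section{Preliminaries on Doob's Matching}\label{sec:prelim}

\subsection{Reference and target processes}
The forward Ornstein--Uhlenbeck process has marginals $X_s=\mu_sX_0+\sigma_s\xi$, where $\mu_s=e^{-s}$, $\sigma_s^2=1-e^{-2s}$ and $\xi\sim\mathcal N(0,\mathbf I_d)$. It is reversed from time $T$ to the early-stopping time $T_0>0$. We use the equivalent coordinates
\[
t=e^{2s}-1,\qquad Y_t=X_s/\mu_s=X_0+\sqrt t\,\xi,\qquad t_0=e^{2T_0}-1,\qquad t_1=e^{2T}-1,
\]
and index all marginals by $t$. Thus $p_t=p_0*\varphi_t$ and $q_t=q_0*\varphi_t$. The following assumption is in force throughout.

\begin{assumption}[Bounded support and weight]\label{ass:bounded}
The support of $p_0$ has diameter at most $R\in(0,\infty)$. The target is $q_0=wp_0$, where $\E_{p_0}w=1$ and $0<\underline B\le w\le\bar B<\infty$.
\end{assumption}

The normalization of $w$ costs nothing, since rescaling $w$ changes neither the exact nor the regularized guidance. We set
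\[
\kappa=\bar B/\underline B,\qquad K=\kl(q_0\|p_0),\qquad \rho=\log\E_{p_0}w^2,
\]
so that $0\le K\le\rho\le\log\kappa$. Doob's $h$-function and the exact guidance are
\[
h_t(y)=\E_p\{w(X_0)\mid Y_t=y\}=\frac{q_t(y)}{p_t(y)},\qquad u_t=\nabla\log h_t .
\]
Here $\E_p$ and $\E_q$ are expectations with $X_0\sim p_0$ and $X_0\sim q_0$. Functions of $y$ inside them are evaluated at $Y_t$, and we often drop the index $t$. We write $I(t)=\E_q|u_t|^2$.

\subsection{The regularized sampler}
At time $s$, the population objective of \citet{Chang2026} is
\[
\E_p\{g(X_s)-w(X_0)\}^2+\lambda\,\E_p|\nabla g(X_s)|^2 .
\]
We allow $\lambda>0$ to depend continuously on time, and call $\alpha_t=\lambda/\sigma_s^2$ the \emph{relative penalty}. In our coordinates, and up to an additive constant, the objective is
\begin{equation}\label{eq:objective}
\|g-h_t\|_{p_t}^2+\tau_t\|\nabla g\|_{p_t}^2,\qquad \tau_t=\alpha_tt .
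\end{equation}
Let $L_t=\Delta+\nabla\log p_t\cdot\nabla$, which is self-adjoint on $L^2(p_t)$. The minimizer of \eqref{eq:objective} over $H^1(p_t)$ is $g_t=\calR_th_t$, where $\calR_t=(1-\tau_tL_t)^{-1}$. We put
\[
\psi_t=\log(g_t/h_t),
\]
so that $\nabla\psi_t$ is the error of the regularized guidance. The \emph{regularized sampler} is
\begin{equation}\label{eq:sampler}
\mathrm dY_r^{\leftarrow}=\{\nabla\log p_{t_1-r}+\nabla\log g_{t_1-r}\}(Y_r^{\leftarrow})\dd r+\mathrm dB_r,\qquad 0\le r\le t_1-t_0,\qquad Y_0^{\leftarrow}\sim q_{t_1}.
\end{equation}
Its path law is $\bbQ^\alpha$ and its terminal law is $q^\alpha$. Replacing $g$ by $h$ gives the exact path law $\bbQ$, with marginals $q_t$. The unguided path law $\bbP$ has marginals $p_t$. The score and the initialization in \eqref{eq:sampler} are exact and time is continuous, so the penalty is the only source of error.

\begin{lemma}\label{lem:basic}
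We have $\underline B\le g_t\le\bar B$, and $\nabla g_t$ is bounded on $[t_0,t_1]\times\bbR^d$. Equation \eqref{eq:sampler} has a unique weak solution, and
\begin{equation}\label{eq:girsanov}
\kl(q_{t_0}\|q^\alpha)\le\calK:=\kl(\bbQ\|\bbQ^\alpha)=\frac12\int_{t_0}^{t_1}\E_q|\nabla\psi_t|^2\dd t,\qquad \int_0^\infty I(t)\dd t\le2K .
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:prelim}.

\section{The Regularization Gap of the Guidance}\label{sec:gap}

The usual analysis bounds $\nabla(g_t-h_t)$ and then divides by lower bounds on $g_t$ and $h_t$. This step loses powers of $\kappa$. We avoid it by testing the Euler--Lagrange equation against $1-h_t/g_t$. Define
\[
F_t=\frac{L_th_t}{h_t}=\nabla\cdot u_t+\nabla\log q_t\cdot u_t .
\]

\begin{proposition}[Logarithmic gap identity]\label{prop:identity}
At every noise level and for every penalty,
\begin{equation}\label{eq:identity}
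\E_q(2\cosh\psi-2)+\tau\E_q|\nabla\psi|^2=-\tau\E_q(u\cdot\nabla\psi)=\tau\E_q(F\psi).
\end{equation}
Consequently,
\begin{equation}\label{eq:firstorder}
\E_q|\nabla\psi|^2\le\min\Big\{I,\ \frac\tau4\E_qF^2\Big\},\qquad \E_q\psi^2\le\frac\tau4I .
\end{equation}
\end{proposition}

Together with \eqref{eq:girsanov}, this gives $\calK\le K$ for every penalty. It also shows that the values of $\log h_t$ are protected in every dimension: if $\alpha_t\le\alpha$, then
\begin{equation}\label{eq:values}
\int_{t_0}^{t_1}\E_q(\log g_t-\log h_t)^2\,\frac{\mathrm dt}t\le\frac{\alpha K}2 .
\end{equation}
The sharp rate for the guidance needs a bound of second order in $\tau$.

\begin{proposition}[Second-order gap]\label{prop:second}
Let $G(t)=\E_q(|\nabla F_t|^2+F_t^2|u_t|^2)$. For every penalty, $\E_q|\nabla\psi_t|^2\le16\,\tau_t^2\,G(t)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:gap}.

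\section{Bias Analysis}\label{sec:bias}

\subsection{Assumptions}

\begin{assumption}[Intrinsic dimension]\label{ass:dim}
There is $k\ge1$ such that, for all $r\ge\epsilon>0$, every $\epsilon$-separated subset of $\mathrm{supp}(p_0)$ has at most $(3r/\epsilon)^k$ points in any ball of radius $r$.
\end{assumption}

By comparison of volumes, Assumption~\ref{ass:dim} always holds with $k=d$, and it holds with $k=d^*$ on a subspace of dimension $d^*$. For a support with $N$ points it holds with $k=\max\{1,\log N\}$.

\begin{definition}[Dimension profile]
A dimension profile is a locally Lipschitz function $D:(0,\infty)\to[k+\rho,\infty)$ such that $|tD'(t)|\le D(t)$ almost everywhere and
\[
\Gamma:=\int_0^{R^2}e^{-D(t)}\,\frac{\mathrm dt}t<\infty .
\]
\end{definition}

The basic example, for which $\Gamma\le Ce^{-k-\rho}$, is
\begin{equation}\label{eq:profile}
D(t)=k+\rho+2\log\log(16+R^2/t).
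\end{equation}

\subsection{Error bounds for the regularized sampler}\label{sec:upper}

The next lemma bounds the higher derivatives of $\log h_t$ by its first derivative, on average over time. Each further derivative costs a factor $\sqrt{D(t)/t}$.

\begin{lemma}[Energy estimate]\label{lem:energy}
Suppose Assumption~\ref{ass:dim} holds. Let $D$ be a dimension profile and $\omega(t)=t/D(t)$. Then
\[
\int_0^\infty\big\{\omega(t)\,\E_qF_t^2+\omega(t)^2G(t)\big\}\dd t\le C(K+\Gamma).
\]
\end{lemma}

\begin{theorem}[Bias of the regularized sampler]\label{thm:upper}
Suppose Assumption~\ref{ass:dim} holds, and let $D$ be a dimension profile. If $\alpha_t\le\varepsilon/D(t)$ on $[t_0,t_1]$, then
\[
\kl(q_{t_0}\|q^\alpha)\le\kl(\bbQ\|\bbQ^\alpha)\le C\varepsilon^2(K+\Gamma).
\]
\end{theorem}

With the profile \eqref{eq:profile}, the right-hand side is at most $C\varepsilon^2(1+\log\kappa)$, uniformly in $T_0$, $T$ and the ambient dimension. For a log-concave reference no dimension factor is needed.

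\begin{proposition}[Log-concave references]\label{prop:logconcave}
If $p_0$ is log-concave and $\alpha_t\le\alpha$ on $[t_0,t_1]$, then $\kl(\bbQ\|\bbQ^\alpha)\le\alpha K/2$.
\end{proposition}

Theorem~\ref{thm:upper} also applies to approximate minimizers, such as trained networks.

\begin{corollary}\label{cor:estimator}
In the setting of Theorem~\ref{thm:upper}, let $\varepsilon\le1$. Let $\hat h_t(y)$ be jointly measurable, with values in $[\underline B/2,3\bar B/2]$ and with bounded gradient in $y$. Let $\delta_t$ be its excess risk in \eqref{eq:objective}, and let $\widehat{\bbQ}$ be the law of \eqref{eq:sampler} with $\hat h$ in place of $g$. Then
\[
\kl(\bbQ\|\widehat{\bbQ})\le C_\kappa\Big\{\varepsilon^2(K+\Gamma)+\int_{t_0}^{t_1}\frac{\delta_t}{\alpha_t}\,\frac{\mathrm dt}t\Big\},
\]
where $C_\kappa$ depends only on $\kappa$.
\end{corollary}

These four results are proved in Appendix~\ref{app:upper}.

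\begin{remark}[Comparisons with previous work]
\citet{Chang2026} bound the squared gap of $\nabla h$ by $C\lambda d^2\bar B^2\sigma^{-8}$. \citet{Xie2026} bound the squared gap of the logit gradient by $\lambda$ times a constant that is exponential in the logit bound. For a fixed smooth problem, the order $\lambda^2$ is the classical saturation rate of Tikhonov regularization \citep{Engl1996}. The contribution of Theorem~\ref{thm:upper} is the factor in front of $\lambda^2$, whose dependence on dimension and noise level is shown below to be optimal.
\end{remark}

\subsection{Collapse of the guidance}\label{sec:collapse}

From now on $T_0\le1/10$ and $T\ge1$, so that $2T_0\le t_0\le\min\{3T_0,1/4\}$ and $t_1>1$. We consider two choices of a number $n$ and a window $W\subset[t_0,t_1]$:
\begin{equation}\label{eq:cases}
\text{(a)}\ \ n=d,\ \ W=[t_0,4t_0];\qquad\quad
\text{(b)}\ \ n=\log\big\lfloor\tfrac12\log t_0^{-1}\big\rfloor,\ \ W=[t_0,1].
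\end{equation}
For a function $f$ with values in $[0,1]$, define $\pi_t(y)=\E_p\{f(X_0)\mid Y_t=y\}$ and
\[
\Sigma(t)=\var_{p_t}(\pi_t),\qquad
\calE_t(\tau)=\min_{g\in H^1(p_t)}\big\{\tau^{-1}\|g-\pi_t\|_{p_t}^2+\|\nabla g\|_{p_t}^2\big\}.
\]
Under $\bbP$, the process $\pi_t(Y_t)$ is a martingale in reverse time with differential $\nabla\pi_t\cdot\mathrm dB$. Also, $\calR_t\pi_t$ attains the minimum in $\calE_t(\tau_t)$. Hence
\begin{equation}\label{eq:Sigma}
\Sigma'(t)=-\|\nabla\pi_t\|_{p_t}^2,\qquad \|\nabla\calR_t\pi_t\|_{p_t}^2\le\calE_t(\tau_t)\le\|\nabla\pi_t\|_{p_t}^2 .
\end{equation}

\begin{proposition}[References with thin transition layers]\label{prop:hard}
In either case of \eqref{eq:cases}, let $n$ exceed an absolute constant. There are a finitely supported $p_0$ on $[-1,1]^d$ and a function $f$ with values in $[0,1]$ and $\E_{p_0}f=1/2$ such that
\[
\Sigma(t_0)\ge\frac14-\frac Cn,\qquad \Sigma(\max W)\le\frac Cn,\qquad
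\int_W\calE_t(\alpha t)\dd t\le\frac C{\sqrt{\alpha n}}\quad\text{for all }0<\alpha\le1 .
\]
\end{proposition}

Half of the mass of $p_0$ is spread over $e^{\Theta(n)}$ rare atoms, and $f$ marks these atoms. In case (a) they form a random code. In case (b) they lie on a line, one at each scale. Informally, when an atom separates from the rest of the mass, $\pi_t$ jumps across a layer of width $\sqrt{t/n}$. The penalty widens this layer to $\sqrt{\alpha t}$, which divides its Dirichlet energy by $\sqrt{\alpha n}$.

\begin{theorem}[Collapse to the reference]\label{thm:collapse}
Take $p_0$ and $f$ from Proposition~\ref{prop:hard}, and let $w\propto1+\eta f$ with $0<\eta\le1$. Let $0<\alpha\le1$. If $\alpha_t\ge\alpha$ on $W$, then
\[
\kl(p_{t_0}\|q^\alpha)\le\kl(\bbP\|\bbQ^\alpha)\le\frac{C\eta^2}{\sqrt{\alpha n}},\qquad\text{whereas}\qquad \tv(p_{t_0},q_{t_0})\ge\frac\eta7 .
\]
\end{theorem}

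The proofs are in Appendix~\ref{app:collapse}. For example, take $\eta=1$ and $\alpha_t=d^{-1/2}$, and let $d\to\infty$. By \eqref{eq:values}, the error in the values of $\log h_t$ tends to zero. Yet the sampler becomes indistinguishable from the unguided one. Thus accurate values with useless gradients, the failure that the penalty is meant to prevent, can be caused by the penalty itself.

\begin{remark}[Logistic loss]
The objective of \citet{Xie2026} is the cross-entropy of a logit $\phi$ plus $\tau\|\nabla\phi\|_\mu^2$, where $\mu=(p_t+q_t)/2$. Its excess cross-entropy is at most $\|\phi-\log h_t\|_\mu^2/8$. In the example of Theorem~\ref{thm:collapse}, comparison with $\log g_t$ therefore shows that a minimizer satisfies $\|\nabla\phi\|_{p_t}^2\le C\eta^2\calE_t(\tau)$. So this guidance also has total energy $O(\eta^2/\sqrt{\alpha n})$, while the exact guidance has total energy at least $c\eta^2$.
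\end{remark}

\begin{remark}[Comparisons with previous work]
The transition of a diffusion model on exponentially many random points was studied by \citet{Biroli2024}. For random codes in the cube, \citet{ChenWang2026}, building on work of Xun and Price, use its window of width about $d^{-1/2}$ to study query complexity. Our truncation of likelihood ratios is the soft-covering method of \citet{HanVerdu1993}. The width of the window in time would only give collapse for $\alpha\gg d^{-1/2}$. Reaching $\alpha\gg d^{-1}$ requires the spatial estimate of Lemma~\ref{lem:layer}.
\end{remark}

\subsection{The sharp threshold}\label{sec:sharp}

For a given penalty schedule, define the worst-case bias
\[
\mathrm{Bias}=\sup\big\{\tv(q_{t_0},q^\alpha):\ \mathrm{supp}(p_0)\subset[-1,1]^d,\ \kappa\le2\big\}.
\]

\begin{theorem}[Worst-case bias]\label{thm:sharp}
There is an absolute constant $d_0$ such that the following holds for all $T_0\le1/10$ and $T\ge1$.
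\begin{enumerate}[label=(\roman*)]
\item If $\lambda>0$ is constant in time and $d\ge d_0$, then
\[
\mathrm{Bias}\asymp\min\{1,\ \lambda d/\sigma_{T_0}^2\}.
\]
\item If $\lambda=\alpha\sigma_s^2$ with $\alpha>0$ constant and $d+\log\log T_0^{-1}\ge d_0$, then
\[
\mathrm{Bias}\asymp\min\{1,\ \alpha(d+\log\log T_0^{-1})\}.
\]
\end{enumerate}
In each case, one pair $(p_0,w)$ attains the lower bound for all sizes of the penalty.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The lower bounds concern the generated distribution, so the drift errors do not cancel along the path. Part (ii) shows that the iterated logarithm in \eqref{eq:profile} cannot be removed.

\section{Conclusions}\label{sec:conclusion}

We determined the sampling bias caused by the gradient penalty in Doob's matching. For tilts of bounded condition number, the penalty is uniformly harmless when it is small compared with $\sigma^2/(d+\log\log T_0^{-1})$, and a penalty much larger than this can remove the guidance. The constant $1/\lambda$ of variational stability must therefore grow with the dimension if the method is to be accurate for all references. Low intrinsic dimension and log-concavity both relax this requirement.

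Our lower bounds are worst-case statements about the population minimizer. They are compatible with the consistency theorems of \citet{Chang2026}, in which $\lambda\to0$ at fixed dimension. We do not know whether the term $\rho$ in the dimension profile is necessary.

\appendix
\section*{Outline of Appendices}
Appendices~\ref{app:prelim} and~\ref{app:gap} treat the sampler and the gap at one noise level. Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:collapse} constructs the two references and proves collapse. Appendix~\ref{app:sharp} proves the sharp threshold.

\section{Derivations in Section~\ref{sec:prelim}}\label{app:prelim}

Write $s_p=\nabla\log p_t$ and $H_p=\nabla^2\log p_t$, and define $s_q$ and $H_q$ likewise. Tweedie's formulas are
\begin{equation}\label{eq:tweedie}
s_p(y)=\frac{\E_p(X_0\mid Y_t=y)-y}t,\qquad H_p(y)=\frac{\cov_p(X_0\mid Y_t=y)}{t^2}-\frac{\mathbf I}t,
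\end{equation}
and similarly for $q$. Higher derivatives in $y$ are multiples of posterior cumulants of a bounded vector. Hence $H_p$, $H_q$, $u=s_q-s_p$ and all their spatial derivatives are bounded, locally uniformly in $t>0$. The scores grow at most linearly and the densities have Gaussian tails. These facts justify all integrations by parts and differentiations under the integral below. Since $F=q_t^{-1}\nabla\cdot(q_tu)$, we have in particular
\begin{equation}\label{eq:parts}
\E_q(F\chi)=-\E_q(u\cdot\nabla\chi)
\end{equation}
whenever $\chi$ is locally Lipschitz and $\chi,\nabla\chi$ grow at most polynomially.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $P_r$ be the Markov semigroup generated by $L_t$. Then $g_t=\int_0^\infty e^{-r}P_{\tau_tr}h_t\dd r$, which takes values in $[\underline B,\bar B]$. It is jointly continuous in $(t,y)$, because $P_r$ is the semigroup of an SDE whose Lipschitz drift depends continuously on $t$. By \eqref{eq:tweedie}, $H_p\preceq a\mathbf I$ with $a=R^2/t^2$. Under this curvature bound, the reverse local Poincar\'e inequality \citep[Theorem 4.7.2]{BGL2014} gives
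\[
|\nabla P_rh_t|^2\le\frac a{1-e^{-2ar}}\,P_r(h_t^2)\le\Big(a+\frac1{2r}\Big)\bar B^2 .
\]
Since $r^{-1/2}$ is integrable at zero and $\tau_t$ is bounded below on $[t_0,t_1]$, the gradient $\nabla g_t$ is bounded there.

The drift of \eqref{eq:sampler} is thus the Lipschitz field $s_q$ plus the bounded field $\nabla\psi$. Girsanov's theorem gives weak existence, uniqueness and the formula for $\calK$. Data processing gives the first inequality in \eqref{eq:girsanov}. The last one follows from de Bruijn's identity $\frac{\mathrm d}{\mathrm dt}\kl(q_t\|p_t)=-I(t)/2$ and from $0\le\kl(q_t\|p_t)\le K$.
\end{proof}

\section{Derivations in Section~\ref{sec:gap}}\label{app:gap}

The minimizer $g=he^\psi$ satisfies $\E_p\{(g-h)v+\tau\nabla g\cdot\nabla v\}=0$ for all $v\in H^1(p_t)$. Taking $v=e^{-\psi}\chi$ with $\chi\in H^1(p_t)$, and using $\nabla g=g(u+\nabla\psi)$, we obtain
\begin{equation}\label{eq:weak}
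\E_q\{(1-e^{-\psi})\chi\}+\tau\E_q\{(u+\nabla\psi)\cdot(\nabla\chi-\chi\nabla\psi)\}=0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
For $\chi=e^\psi-1$ we have $\nabla\chi-\chi\nabla\psi=\nabla\psi$ and $(1-e^{-\psi})\chi=2\cosh\psi-2$. So \eqref{eq:weak} and \eqref{eq:parts} give \eqref{eq:identity}.

Put $a^2=\E_q\psi^2$ and $b^2=\E_q|\nabla\psi|^2$. Since $2\cosh\psi-2\ge\psi^2$, Cauchy--Schwarz yields
\[
a^2+\tau b^2\le\tau b\sqrt I,\qquad a^2+\tau b^2\le\tau a(\E_qF^2)^{1/2}.
\]
The first inequality gives $b^2\le I$ and $a^2\le\tau I/4$. The second gives $b^2\le\tau\E_qF^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Let $\phi=\tau F$, and let $\theta$ be $\phi$ clipped to $[-1/2,1/2]$. For $\chi=e^\psi-1-\theta$ we have $\nabla\chi-\chi\nabla\psi=(1+\theta)\nabla\psi-\nabla\theta$. By \eqref{eq:parts}, $\tau\E_q\{u\cdot\nabla(\psi-\theta)\}=-\E_q\{\phi(\psi-\theta)\}$. Hence \eqref{eq:weak} becomes
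\begin{equation}\label{eq:second}
\tau\E_q\{(1+\theta)|\nabla\psi|^2\}=\tau\E_q\{\nabla\psi\cdot(\nabla\theta-\theta u)\}+\E_q\Omega,
\end{equation}
where $\Omega=\phi(\psi-\theta)+\theta(1-e^{-\psi})-(2\cosh\psi-2)$. Since $0\le e^{-\psi}-1+\psi\le2\cosh\psi-2$,
\[
\Omega\le(\phi+\theta)\psi-\phi\theta-(1-|\theta|)\psi^2\le\frac{(\phi+\theta)^2}{4(1-|\theta|)}-\phi\theta .
\]
The right-hand side equals $|\phi|^3/(1-|\phi|)$ if $|\phi|\le1/2$, and $(\phi^2+1/4)/2$ otherwise. In both cases $\Omega\le2|\phi|^3$. Next, \eqref{eq:parts} with $\chi=F|F|$ gives
\[
\E_q|F|^3=-2\E_q(|F|\,u\cdot\nabla F)\le G .
\]
Also $\E_q|\nabla\theta-\theta u|^2\le2\tau^2G$. Divide \eqref{eq:second} by $\tau$, and use $1+\theta\ge1/2$ and $xy\le x^2/4+y^2$. This yields
\[
\tfrac12\E_q|\nabla\psi|^2\le\tfrac14\E_q|\nabla\psi|^2+2\tau^2G+2\tau^2G,
\]
which is the claim.
\end{proof}

\section{Derivations in Section~\ref{sec:upper}}\label{app:upper}

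Write $U=\nabla u=H_q-H_p$. We first bound posterior fluctuations by a local packing argument in the manner of \citet{LeCam1973}. See \citet{LiYan2024} for related estimates in diffusion sampling.

\begin{lemma}\label{lem:tail}
Suppose Assumption~\ref{ass:dim} holds, and let
\[
V=\max\{1,\ t|u|^2,\ t|H_p|_{\mathrm{op}},\ t|H_q|_{\mathrm{op}},\ t|U|\}.
\]
There is an absolute constant $C_1\ge4$ such that $\E_qe^{V/C_1}\le e^{k+\rho}$ for all $t>0$. Moreover, $V\le5$ when $t\ge R^2$.
\end{lemma}

\begin{proof}
Let $\epsilon=\sqrt{kt}$, and fix a maximal $\epsilon$-separated subset of $\mathrm{supp}(p_0)$, which we call the net. Let $\hat x(y)$ be a net point nearest to $y$, and put $\Xi=|X_0-\hat x(Y_t)|^2/t$.

Condition on $X_0$, and take a net point $x_0$ within distance $\epsilon$ of it. Let $x$ be a net point with $r=|x-x_0|\ge4\epsilon$. If $\hat x(Y_t)=x$, then $|Y_t-x|\le|Y_t-x_0|$, and so
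\[
2\sqrt t\,\xi\cdot(x-x_0)\ge r^2-2r\epsilon\ge r^2/2 .
\]
This event has probability at most $e^{-r^2/(32t)}$. Summing over the shells $j\epsilon\le r<(j+1)\epsilon$, we get, for integers $m$ above an absolute constant,
\[
\Pr\{\Xi\ge(m+1)^2k\}\le\sum_{j\ge m}(3j+3)^ke^{-kj^2/32}\le e^{-km^2/64}.
\]
Thus $\E_pe^{c\Xi}\le e^{Ck}$. By Jensen's inequality, $\E_pe^{2\Xi/C_0}\le e^k$ for some absolute $C_0\ge1$.

Let $v_p=\E_p(\Xi\mid Y_t)$ and $v_q=\E_q(\Xi\mid Y_t)$. By the conditional Jensen inequality and Cauchy--Schwarz,
\[
\E_qe^{v_q/C_0}\le\E_p\{w(X_0)e^{\Xi/C_0}\}\le e^{(k+\rho)/2},\qquad
\E_qe^{v_p/C_0}=\E_p\{w(X_0)e^{v_p/C_0}\}\le e^{(k+\rho)/2}.
\]
The $p$-posterior covariance has trace at most $tv_p$, and the $p$-posterior mean is within $\sqrt{tv_p}$ of $\hat x$. The same holds for $q$. So \eqref{eq:tweedie} gives $V\le1+2(v_p+v_q)$. The first claim follows by Cauchy--Schwarz with $C_1=4C_0$. The second follows from $\Xi\le R^2/t$.
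\end{proof}

Set $A=4C_1$ and $b(t)=\E_q[V^3\one\{V>AD(t)\}]$. Since $V^3\le Ce^{V/(2C_1)}$, Lemma~\ref{lem:tail} gives $b(t)\le Ce^{k+\rho-2D(t)}\le Ce^{-D(t)}$. Also $b(t)=0$ for $t\ge R^2$. Therefore
\begin{equation}\label{eq:bad}
\int_0^\infty b(t)\,\frac{\mathrm dt}t\le C\Gamma .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $\calL=\Delta+s_q\cdot\nabla$, which is symmetric in $L^2(q_t)$ and acts on vectors coordinatewise. Put
\[
J=\E_q|U|^2,\qquad M=\E_q|\calL u|^2,\qquad P=t^{-2}\E_q(V^2|u|^2).
\]

\noindent\emph{Step 1. Evolution identities.}
Let $\mathcal D=\partial_t-\frac12s_q\cdot\nabla$. The heat equation for $q_t$ gives $\frac{\mathrm d}{\mathrm dt}\E_q\Phi=\E_q\mathcal D\Phi$. Each score satisfies $\partial_ts=\frac12\Delta s+(\nabla s)s$. Subtracting the two equations and using $H_qs_q-H_ps_p=Us_q+H_pu$, we find
\[
\mathcal Du=\tfrac12\calL u+H_pu,\qquad \mathcal DU=\nabla(\mathcal Du)+\tfrac12H_qU .
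\]
Integration by parts then gives
\begin{align}
I'&=-J+2\E_q(u\cdot H_pu),\label{eq:I}\\
J'&=-M-2\E_q(\calL u\cdot H_pu)+\E_q\langle U,H_qU\rangle\le-\tfrac12M+2P+t^{-1}\E_q(V|U|^2).\label{eq:J}
\end{align}
Identity \eqref{eq:I} is known; see \citet{Klartag2024} and \citet{Wibisono2025}.

\smallskip\noindent\emph{Step 2. Integration in time.}
We have $\omega\le t$ and $0\le\omega'\le2$. On $\{V\le AD\}$ we have $V/t\le A/\omega$. On the complement we use $|u|^2\le V/t$ and $|U|\le V/t$. This gives
\begin{align*}
\omega^2P&\le A^2I+b/t,\\
\omega J&\le-(\omega I)'+(2+2A)I+2b/t,\\
\tfrac12\omega^2M&\le-(\omega^2J)'+(4+A)\,\omega J+2\omega^2P+b/t,
\end{align*}
where the last two lines use \eqref{eq:I} and \eqref{eq:J}.

Integrate these inequalities over $(\delta,\delta')$ and discard the nonpositive boundary terms at $\delta'$. Since $I$ is integrable, $\liminf_{\delta\to0}\delta I(\delta)=0$. So the second line, \eqref{eq:girsanov} and \eqref{eq:bad} show that $\int_0^\infty\omega J\dd t\le C(K+\Gamma)$. In turn $\liminf_{\delta\to0}\delta\,\omega(\delta)J(\delta)=0$, which removes the boundary term in the third line. We conclude that
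\begin{equation}\label{eq:JM}
\int_0^\infty(\omega J+\omega^2M+\omega^2P)\dd t\le C(K+\Gamma).
\end{equation}

\noindent\emph{Step 3. Conclusion.}
Differentiating $F$ gives $\nabla F=\calL u+H_qu$. Hence $\E_q|\nabla F|^2\le2M+2P$. By \eqref{eq:parts} and $H_q\succeq-\mathbf I/t$,
\begin{equation}\label{eq:bochner}
\E_qF^2=-\E_q(u\cdot\nabla F)=J-\E_q(u\cdot H_qu)\le J+I/t .
\end{equation}
Applying \eqref{eq:parts} with $\chi=F|u|^2$ yields
\begin{align*}
\E_q(F^2|u|^2)&=-\E_q(|u|^2u\cdot\nabla F)-2\E_q(F\,u\cdot Uu)\\
&\le\tfrac12\E_q|\nabla F|^2+\tfrac12\E_q|u|^6+\tfrac12\E_q(F^2|u|^2)+2\E_q|Uu|^2 .
\end{align*}
Both $\E_q|u|^6$ and $\E_q|Uu|^2$ are at most $P$, so $\E_q(F^2|u|^2)\le\E_q|\nabla F|^2+5P$. Therefore $G\le4M+9P$. The lemma follows from \eqref{eq:JM}, \eqref{eq:bochner} and \eqref{eq:girsanov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\tau_t\le\varepsilon\omega(t)$. By \eqref{eq:girsanov} and Proposition~\ref{prop:second}, $\calK\le8\varepsilon^2\int\omega^2G\dd t$. Now apply Lemma~\ref{lem:energy}.
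\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logconcave}]
Gaussian convolution preserves log-concavity, so $H_p\preceq0$, and \eqref{eq:I} gives $J\le-I'$. As in Step 2 above, $\int_0^\infty tJ\dd t\le\int_0^\infty I\dd t\le2K$. By \eqref{eq:firstorder} and \eqref{eq:bochner},
\[
\calK\le\frac\alpha8\int_0^\infty(tJ+I)\dd t\le\frac{\alpha K}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:estimator}]
Let $e=\hat h-g$. The objective is quadratic, so $\delta_t=\|e\|_{p_t}^2+\tau_t\|\nabla e\|_{p_t}^2$. From
\[
\nabla\log\hat h-u=\nabla\psi+\{\nabla e-e(u+\nabla\psi)\}/\hat h
\]
and $\kappa^{-1}\le\underline B\le\bar B\le\kappa$, we get $|\nabla\log\hat h-u|^2\le C_\kappa(|\nabla\psi|^2+|\nabla e|^2+e^2|u|^2)$.

Where $V\le AD/\varepsilon$, we have $|u|^2\le A/\tau_t$. Elsewhere $V>AD$ and $|u|^2\le\varepsilon^2V^3/t$. Since $q_t\le\kappa p_t$,
\[
\E_q|\nabla\log\hat h-u|^2\le C_\kappa\{\E_q|\nabla\psi|^2+\delta_t/\tau_t+\varepsilon^2b(t)/t\}.
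\]
Girsanov's theorem, Theorem~\ref{thm:upper} and \eqref{eq:bad} complete the proof.
\end{proof}

\section{Derivations in Section~\ref{sec:collapse}}\label{app:collapse}

\subsection{A layer estimate}
Given a finitely supported probability measure $\nu$ and points $x_1,\dots,x_N$, let
\[
p_0=\frac12\nu+\frac1{2N}\sum_{i=1}^N\delta_{x_i},
\]
and let $f$ be the density of the second summand with respect to $p_0$. Then $0\le f\le1$ and $\E_{p_0}f=1/2$. With $\nu_t=\nu*\varphi_t$, define
\[
\Lambda_i=e^{\ell_i}=\frac{\varphi_t(\cdot-x_i)}{N\nu_t},\qquad \Lambda=\sum_i\Lambda_i,\qquad S=\sum_i\min\{\Lambda_i,1\}.
\]
Then $p_t=\frac12(1+\Lambda)\nu_t$ and $\pi_t=\Lambda/(1+\Lambda)$. Let $\E_\nu$ and $\E_i$ denote integration against $\nu_t$ and $\varphi_t(\cdot-x_i)$, so that $\E_\nu(\Lambda_i\Phi)=N^{-1}\E_i\Phi$. Direct substitution gives
\begin{equation}\label{eq:ends}
\Sigma(t)=\frac18\E_\nu\frac{(\Lambda-1)^2}{1+\Lambda},\qquad
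\frac14-\Sigma(t)=\frac12\E_\nu\frac\Lambda{1+\Lambda}\le\frac12\E_\nu S=\frac1{2N}\sum_i\E_i\min\{1,e^{-\ell_i}\}.
\end{equation}

\begin{lemma}\label{lem:layer}
Let $m:\bbR^d\to[0,1]$ be Lipschitz, and let $\beta_i>0$ satisfy $\beta_i\ge\sqrt\tau\sup|\nabla\ell_i|$. Then
\[
\calE_t(\tau)\le2\|\nabla m\|_{p_t}^2+\frac C\tau\Big[\|S-m\|_{\nu_t}^2+\frac1N\sum_i\E_i\big(\one\{0<\ell_i<\beta_i\}+e^{-\ell_i}\one\{\ell_i>0\}\big)\Big].
\]
\end{lemma}

\begin{proof}
Let $\chi=\min\{1,\max_i(\ell_i)_+/\beta_i\}$, and use the competitor $g=1-(1-\chi)/(1+m)$. It takes values in $[0,1]$, and almost everywhere
\[
|\nabla g|^2\le2|\nabla m|^2+2\tau^{-1}\one\{0<\chi<1\}.
\]
It remains to bound the $\nu_t$-integral of $Q=(1+\Lambda)[(g-\pi_t)^2+2\cdot\one\{0<\chi<1\}]$. There are three cases.

If $\chi=0$, then $\Lambda=S$ and $Q=(S-m)^2/\{(1+S)(1+m)^2\}\le(S-m)^2$.

If $\chi=1$, then $Q=1/(1+\Lambda)\le1\le\sum_i\one\{\ell_i>0\}$.

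If $0<\chi<1$, then $\ell_i<\beta_i$ for all $i$, and $\Theta=\sum_i\Lambda_i\one\{0<\ell_i<\beta_i\}\ge1$. Hence
\[
Q/3\le1+\Lambda\le1+S+\Theta\le3+(S-m)^2+\Theta\le4\Theta+(S-m)^2 .
\]
Integrating the three bounds and using $\E_\nu(\Lambda_i\Phi)=N^{-1}\E_i\Phi$ proves the lemma.
\end{proof}

By \eqref{eq:Sigma}, $\int_W\calE_t(\alpha t)\dd t\le1/4$. So in both cases below we may assume $1/n\le\alpha\le1$. We use the Green function and the first-passage density of one-dimensional Brownian motion with drift $1/2$:
\begin{equation}\label{eq:green}
\int_0^\infty\varphi_v(a-v/2)\dd v=2\min\{1,e^a\}\quad(a\in\bbR),\qquad
\int_0^\infty\varphi_v(a-v/2)\,\frac{\mathrm dv}v=\frac1a\quad(a>0).
\end{equation}

\subsection{A random code}
\begin{proof}[Proof of Proposition~\ref{prop:hard}, case (a)]
The assertions are invariant under the scaling $(x,t)\mapsto(ax,a^2t)$. We construct the example on $\{\pm1\}^d$ with window $[1/2,2]$, and then scale it by $a=\sqrt{2t_0}\le1$. Let $\nu$ be uniform on $\{\pm1\}^d$, and put
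\[
\imath_t(x,y)=\log\frac{\varphi_t(y-x)}{\nu_t(y)}=\sum_{j=1}^d\Big\{\frac{x_jy_j}t-\log\cosh\frac{y_j}t\Big\}.
\]
Let $X\sim\nu$ and $Y=X+\sqrt t\,\xi$. Set $N=\lceil\exp\E\,\imath_1(X,X+\xi)\rceil$ and $\ell(t)=\imath_t(X,Y)-\log N$. By symmetry, $\ell_i$ under $\E_i$ has the law of $\ell(t)$, for every choice of $x_i\in\{\pm1\}^d$.

\smallskip\noindent\emph{Step 1. The law of $\ell(t)$.}
Let $\gamma=1/t$ and $\zeta_j=\gamma+B_j(\gamma)$, with independent Brownian motions $B_j$. Then $\ell(t)$ has the law of $\tilde\ell_\gamma=\sum_j(\zeta_j-\log\cosh\zeta_j)-\log N$. By It\^o's formula,
\[
\mathrm d\tilde\ell_\gamma=\sum_j(1-\tanh\zeta_j)\dd B_j+\tfrac12\Upsilon_\gamma\dd\gamma,\qquad \Upsilon_\gamma=\sum_j(1-\tanh\zeta_j)^2\ge\#\{j:\zeta_j\le0\}.
\]
For $\gamma\le2$, each $\zeta_j$ is nonpositive with probability at least $0.07$. So $\E\Upsilon_\gamma\ge0.07d$, and Chebyshev's inequality gives $\Pr(\Upsilon_\gamma<d/20)\le C/d$.

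By the Dambis--Dubins--Schwarz theorem, $\tilde\ell$ is a Brownian motion with drift $1/2$ run at speed $\Upsilon_\gamma$. Thus \eqref{eq:green} gives $\E\int_0^\infty\Phi(\tilde\ell_\gamma)\Upsilon_\gamma\dd\gamma\le2\int_\bbR\Phi$ for $\Phi\ge0$. Consequently, for $0\le\Phi\le1$,
\begin{equation}\label{eq:occupation}
\int_{1/2}^2\E\,\Phi(\ell(t))\dd t\le\frac Cd\Big(1+\int_\bbR\Phi\Big).
\end{equation}
For $\gamma\in[1/2,2]$, the mean of $\tilde\ell_\gamma$ increases at rate at least $cd$, and it lies in $[-\log2,0]$ at $\gamma=1$. The variance is at most $8d$ by the Gaussian Poincar\'e inequality. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:cheb}
\Pr\{\ell(\tfrac12)<cd\}+\Pr\{\ell(2)>-cd\}\le\frac Cd,\qquad
\var\big(\one\{\ell(t)<0\}\big)\le\frac C{1+d(t-1)^2}\quad(\tfrac12\le t\le2).
\end{equation}

\noindent\emph{Step 2. The function $m$.}
Draw $x_1,\dots,x_N$ independently from $\nu$, and let $m(y)$ be the mean of $S(y)$ over this draw. That is,
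\[
m(y)=\int\min\{e^{\imath_t(x,y)},N\}\,\nu(\mathrm dx)\in[0,1].
\]
Since $\nabla_y\imath_t=\{x-\E(X\mid Y=y)\}/t$, we have almost everywhere
\[
\nabla m(y)=t^{-1}\cov\big(X,\one\{\ell(t)<0\}\mid Y=y\big).
\]
The posterior of $X$ is a product measure on $\{\pm1\}^d$, so its covariance is at most $\mathbf I$. Hence $|\nabla m(y)|^2\le t^{-2}\var(\one\{\ell(t)<0\}\mid Y=y)$. Since $m$ is even in each coordinate, $\|\nabla m\|_{p_t}=\|\nabla m\|_{\nu_t}$ for every code. By \eqref{eq:cheb},
\begin{equation}\label{eq:gradm}
\int_{1/2}^2\|\nabla m\|_{p_t}^2\dd t\le Cd^{-1/2}.
\end{equation}

\noindent\emph{Step 3. Choice of the code.}
Write $\E_{\mathrm c}$ for the mean over the code. By independence of the $x_i$,
\[
\E_{\mathrm c}\|S-m\|_{\nu_t}^2\le N\,\E_{\mathrm c}\E_\nu\min\{\Lambda_1,1\}^2=\E e^{-|\ell(t)|}.
\]
By \eqref{eq:occupation}, the integral of this over $[1/2,2]$ is at most $C/d$. Next, $0\le\Lambda-S\le\Lambda$ implies
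\[
\frac{(\Lambda-1)^2}{1+\Lambda}\le3\{(\Lambda-S)+(S-m)^2+(1-m)\}.
\]
Here $\E_{\mathrm c}(\Lambda-S)=1-m$ and $\E_\nu(1-m)\le\Pr\{\ell(t)>0\}$. So \eqref{eq:ends} and \eqref{eq:cheb} give $\E_{\mathrm c}\Sigma(2)\le C/d$. We may therefore fix a code, independent of $\alpha$, such that
\[
\Sigma(2)+\int_{1/2}^2\|S-m\|_{\nu_t}^2\dd t\le C/d .
\]
For every code, \eqref{eq:ends} and \eqref{eq:cheb} also give $\Sigma(1/2)\ge1/4-C/d$.

\smallskip\noindent\emph{Step 4. Conclusion.}
Since $|\nabla\ell_i|\le2\sqrt d/t$, Lemma~\ref{lem:layer} applies with $\tau=\alpha t$ and $\beta_i=3\sqrt{\alpha d}$. With \eqref{eq:occupation} and \eqref{eq:gradm}, it gives
\[
\int_{1/2}^2\calE_t(\alpha t)\dd t\le\frac C{\sqrt d}+\frac{C(1+\sqrt{\alpha d})}{\alpha d}\le\frac C{\sqrt{\alpha d}},
\]
because $1/d\le\alpha\le1$.
\end{proof}

\subsection{One atom at each scale}
\begin{proof}[Proof of Proposition~\ref{prop:hard}, case (b)]
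Let $N=\lfloor\frac12\log t_0^{-1}\rfloor=e^n$, let $\nu=\delta_0$, and let $x_i=(2^{-i},0,\dots,0)$. Put $v_i=4^{-i}/t$, and let $\ell(v)\sim\mathcal N(v/2-n,v)$. Then $\ell_i(y)=x_i\cdot y/t-v_i/2-n$, and under $\E_i$ it has the law of $\ell(v_i)$. The Gaussian moment generating function gives
\begin{equation}\label{eq:mgf}
\E e^{-\ell(v)/4}\le e^{-v/32}\quad(v\ge4n),\qquad \E e^{\ell(v)/2}\le e^{-n/8}\quad(v\le n).
\end{equation}

\noindent\emph{Step 1. Endpoints.}
At $t=t_0$ we have $v_i\ge(e^2/4)^N\ge4n$. So \eqref{eq:ends} and \eqref{eq:mgf} give $1/4-\Sigma(t_0)\le e^{-n/8}$. At $t=1$ we use $\var_{\nu_t}(\Lambda_i)=N^{-2}(e^{v_i}-1)$ and Minkowski's inequality, which give $\Sigma(1)\le\var_{\nu_1}(\Lambda)/8\le N^{-2}$.

\smallskip\noindent\emph{Step 2. The layer terms.}
We apply Lemma~\ref{lem:layer} with $\tau=\alpha t$, $\beta_i=\sqrt{\alpha v_i}$ and the constant $m=\E_\nu S\in[0,1]$. The substitution $v=v_i$ preserves the measure $\mathrm dt/t$. By \eqref{eq:green},
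\[
\int_0^\infty\E\big[e^{-\ell(v)}\one\{\ell(v)>0\}\big]\frac{\mathrm dv}v=\int_0^\infty\frac{e^{-z}}{n+z}\dd z\le\frac1n .
\]
For $v\ge4n$, Chebyshev's inequality gives $\Pr\{\ell(v)<\sqrt v\}\le C/v$. Splitting at $v=4n$ and using \eqref{eq:green} again,
\[
\int_0^\infty\Pr\{0<\ell(v)<\sqrt{\alpha v}\}\frac{\mathrm dv}v\le\int_0^{2\sqrt{\alpha n}}\frac{\mathrm dz}{n+z}+\frac Cn\le2\sqrt{\frac\alpha n}+\frac Cn .
\]

\noindent\emph{Step 3. The fluctuation of $S$.}
The variance of $\min\{\Lambda_i,1\}$ under $\nu_t$ is at most that of $\Lambda_i$, and at most its own second moment. Hence it is at most $\vartheta(v_i)/N$, where
\[
\vartheta(v)=\min\{e^{-n}(e^v-1),\ \E e^{-|\ell(v)|}\}.
\]
Thus $\|S-m\|_{\nu_t}\le N^{-1/2}\sum_i\vartheta(v_i)^{1/2}$. For $j\in\mathbb Z$, let $\mathcal I_j=(4^jn,4^{j+1}n]$. At any time, at most one $v_i$ lies in $\mathcal I_j$. Grouping the terms by $j$ and applying Minkowski's inequality, we get
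\[
\Big(\int_0^\infty\|S-m\|_{\nu_t}^2\frac{\mathrm dt}t\Big)^{1/2}\le\sum_{j\in\mathbb Z}\Big(\int_{\mathcal I_j}\vartheta(v)\frac{\mathrm dv}v\Big)^{1/2}.
\]
For $j=0$, the integral is at most $n^{-1}\int_0^\infty\E e^{-|\ell(v)|}\dd v\le4/n$ by \eqref{eq:green}. For $j\ge1$, \eqref{eq:mgf} gives $\vartheta(v)\le e^{-v/32}$. For $j\le-1$ we have $\vartheta(v)\le2ve^{-n/8}$, by the first entry of the minimum if $v\le1$ and by \eqref{eq:mgf} if $1\le v\le n$. The sum is therefore at most $2/\sqrt n+C\sqrt n\,e^{-n/16}\le C/\sqrt n$.

\smallskip\noindent\emph{Step 4. Conclusion.}
Lemma~\ref{lem:layer} now gives $\int_W\calE_t(\alpha t)\dd t\le C\alpha^{-1}(n^{-1}+\sqrt{\alpha/n})\le C/\sqrt{\alpha n}$.
\end{proof}

\subsection{Collapse of the sampler}
\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $Z=1+\eta/2$. Then $h_t=(1+\eta\pi_t)/Z$ and $g_t=(1+\eta\calR_t\pi_t)/Z$, with $0\le\calR_t\pi_t\le1$. In particular $|\nabla\log g_t|\le\eta|\nabla\calR_t\pi_t|$. Also $\kl(p_{t_1}\|q_{t_1})\le\E_p\{(h_{t_1}-1)^2/h_{t_1}\}\le\eta^2\Sigma(t_1)$.

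We apply Girsanov's theorem and \eqref{eq:Sigma}, noting that $\calE_t(\tau)$ is nonincreasing in $\tau$:
\begin{align*}
\kl(\bbP\|\bbQ^\alpha)&=\kl(p_{t_1}\|q_{t_1})+\frac12\int_{t_0}^{t_1}\|\nabla\log g_t\|_{p_t}^2\dd t\\
&\le\eta^2\Big\{\Sigma(\max W)+\int_W\calE_t(\alpha t)\dd t\Big\}\le\frac{C\eta^2}{\sqrt{\alpha n}} .
\end{align*}
Finally, for large $n$,
\[
\tv(p_{t_0},q_{t_0})=\frac\eta{2Z}\E_p\big|\pi_{t_0}-\tfrac12\big|\ge\frac\eta Z\Sigma(t_0)\ge\frac\eta7 .\qedhere
\]
\end{proof}

\section{Derivations in Section~\ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In part (i), set $\alpha=\lambda/\sigma_{T_0}^2$ and $d_*=d$. In part (ii), set $d_*=d+\log\log T_0^{-1}$. We must show that $\mathrm{Bias}\asymp\min\{1,\alpha d_*\}$.

\smallskip\noindent\emph{Step 1. Upper bound.}
We may take $k=d$ and $R^2=4d$, and we have $K\le\rho\le\log2$. Use the profiles
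\[
\text{(i)}\ \ D(t)=2d+\big|\log(\min\{t,4d\}/t_0)\big|,\qquad
\text{(ii)}\ \ D(t)=3d_*+\{\log(t_0/t)\}_+ .
\]
In (i), $\Gamma\le2e^{-2d}$ and $\alpha_t=\lambda(1+1/t)\le\alpha(t_0+t_0/t)$. In (ii), $\Gamma\le e^{-3d_*}\{1+\log(4d/t_0)\}$. So in both cases $\Gamma\le e^{-d_*}$, and $\alpha_tD(t)\le C\alpha d_*$ on $[t_0,t_1]$. Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:upperK}
\calK\le C(\alpha d_*)^2(K+e^{-d_*}),
\end{equation}
and Pinsker's inequality proves the upper bound.

\smallskip\noindent\emph{Step 2. The example, and large penalties.}
Take $p_0$ and $f$ from Proposition~\ref{prop:hard}, using case (a) if $d\ge d_*/2$ and case (b) otherwise. For large $d_0$ we then have
\[
d_*/3\le n\le d_*,\qquad\text{and}\qquad \alpha/4\le\alpha_t\le\alpha,\quad D(t)\le Cn\quad\text{on }W .
\]
Let $w\propto1+\eta f$ and $\varepsilon=\alpha n$. We will choose a large absolute constant $A_0$, then a small absolute constant $\eta$, and finally $d_0$ so large that $n\ge A_0$ and $e^{-n}\le\eta^2$.

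Suppose $\varepsilon\ge A_0$. Then $\alpha_t\ge A_0/(4n)$ on $W$. By Theorem~\ref{thm:collapse} and Pinsker's inequality,
\[
\tv(q_{t_0},q^\alpha)\ge\eta/7-C\eta A_0^{-1/4}\ge\eta/14
\]
when $A_0$ is large. From now on we assume $\varepsilon\le A_0$.

\smallskip\noindent\emph{Step 3. The penalty moves $\pi_t$.}
Let $C_2=4A_0(1+A_0^2)^2$. For all $x\ge0$ and $\varepsilon'\in[\varepsilon/4,\varepsilon]$,
\[
1\le\frac2{1+A_0x}+\frac x{A_0}+\frac{C_2}\varepsilon\cdot\frac{\varepsilon'x}{(1+\varepsilon'x)^2}.
\]
Indeed, the first term is at least one for $x\le1/A_0$, the second for $x\ge A_0$, and the third in between. For $t\in W$, take $\varepsilon'=\alpha_tn$ and $x=tz/n$, so that $\varepsilon'x=\tau_tz$. Multiply by $z$ and integrate against the spectral measure $\varsigma(\mathrm dz)$ of $\pi_t$ for the operator $-L_t$. Since $\calE_t(\tau)=\int z(1+\tau z)^{-1}\varsigma(\mathrm dz)$, we obtain
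\[
\|\nabla\pi_t\|_{p_t}^2\le2\calE_t\Big(\frac{A_0t}n\Big)+\frac t{A_0n}\|L_t\pi_t\|_{p_t}^2+\frac{C_2}{\varepsilon\tau_t}\|\calR_t\pi_t-\pi_t\|_{p_t}^2 .
\]
Now integrate over $W$. By \eqref{eq:Sigma} and Proposition~\ref{prop:hard}, the left-hand side gives at least $1/5$, and the first term on the right gives at most $CA_0^{-1/2}$.

For the second term, apply Lemma~\ref{lem:energy} to the auxiliary weight $\frac23(1+f)$. For that weight $L_t\pi_t=\frac32h_tF_t$ and $h_t\le4/3$. Since $t\le Cn\,\omega(t)$ on $W$, the lemma gives $\int_Wt\|L_t\pi_t\|_{p_t}^2\dd t\le Cn$. So the second term gives at most $C/A_0$. Fixing $A_0$ large, we conclude that
\[
\int_W\tau_t^{-1}\|\calR_t\pi_t-\pi_t\|_{p_t}^2\dd t\ge\frac\varepsilon{10C_2}.
\]
Return to the weight $w\propto1+\eta f$. We have $|\psi_t|\ge\frac\eta2|\calR_t\pi_t-\pi_t|$ and $q_t\ge\frac23p_t$. By \eqref{eq:identity}, $-\E_q(u\cdot\nabla\psi)\ge\tau^{-1}\E_q\psi^2\ge0$ at every time. Therefore
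\begin{equation}\label{eq:signed}
-\int_{t_0}^{t_1}\E_q(u_t\cdot\nabla\psi_t)\dd t\ge c\,\eta^2\varepsilon .
\end{equation}

\noindent\emph{Step 4. From the drift to the generated distribution.}
We test the terminal law against $\Phi=1/h_{t_0}-1$. The reciprocal of $h$ is also used to measure the effect of guidance by \citet{LiJiao2025}. Note that $|1/h_t-1|\le\eta/2$ for all $t$.

Under $\bbQ$, the process $1/h_t(Y_t)=\E_q\{1/w(X_0)\mid Y_t\}$ is a bounded martingale in reverse time, with differential $-h_t^{-1}u_t\cdot\mathrm dB$. Let $\mathcal S=\int\nabla\psi\cdot\mathrm dB$ be the stochastic integral along the whole path, and let
\[
\mathcal M=\frac{\mathrm d\bbQ^\alpha}{\mathrm d\bbQ}=\exp\big(\mathcal S-\tfrac12\langle\mathcal S\rangle\big).
\]
Then $\mathcal M-1-\mathcal S=(\mathcal M-1-\log\mathcal M)-\frac12\langle\mathcal S\rangle$. This is a difference of two nonnegative variables, each with $\bbQ$-mean $\calK$. Hence $\E^{\bbQ}|\mathcal M-1-\mathcal S|\le2\calK$. With $\Phi$ evaluated at the terminal state, It\^o's isometry gives
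\begin{align*}
\eta\,\tv(q_{t_0},q^\alpha)&\ge\E^{\bbQ}\{(\mathcal M-1)\Phi\}\ge\E^{\bbQ}(\mathcal S\Phi)-\eta\calK
=-\int_{t_0}^{t_1}\E_q(h^{-1}u\cdot\nabla\psi)\dd t-\eta\calK\\
&\ge-\int_{t_0}^{t_1}\E_q(u\cdot\nabla\psi)\dd t-\eta\sqrt{K\calK}-\eta\calK .
\end{align*}
The last inequality uses $|h^{-1}-1|\le\eta/2$, Cauchy--Schwarz and \eqref{eq:girsanov}.

Finally, $K\le\var_{p_0}(w)\le\eta^2$, so \eqref{eq:upperK} gives $\calK\le C\varepsilon^2\eta^2$. Together with \eqref{eq:signed} and $\varepsilon\le A_0$, this yields
\[
\tv(q_{t_0},q^\alpha)\ge c\,\eta\varepsilon-C(1+A_0)\eta^2\varepsilon .
\]
The constants here do not depend on $\eta$. For a small absolute $\eta$, the right-hand side is at least $c\eta\varepsilon/2$. With Step 2, this proves $\tv(q_{t_0},q^\alpha)\ge c\min\{1,\alpha d_*\}$. The pair $(p_0,w)$ does not depend on $\alpha$, which completes the proof.
\end{proof}

\end{document}
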